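# On Sample-efficient Bandits under Piecewise-linear Realizability of the Reward Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which the mean reward of an action $x\in\mathbb R^d$ is $g(Wx)$. The matrix $W$ is unknown, and $g$ is a fixed piecewise-linear function, such as the upper layers of a ReLU network. The action sets are arbitrary and may change in every round. A single ReLU is known to require exponentially many rounds in $d$, which leaves open which networks, beyond generalized linear models, can be optimized with polynomially many samples.

We answer this question for every $g$. Say that $g$ has a *ledge* if, along some line, it is constant on a segment and larger elsewhere. With a ledge, every algorithm suffers linear regret for $e^{\Omega(d)}$ rounds. Without one, optimistic least squares has regret $\tilde O(d^{\frac{m+1}{2m}}T^{1-\frac1{2m}})$, where $m$ is the number of pieces of $g$. This covers all concave ReLU networks of fixed size, although their eluder dimension is exponential in $d$. For the minimum of $m$ linear functions, the resulting sample complexity is optimal up to a factor $\tilde O(d)$ at small constant accuracy.

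The proof carries the tensorization idea of Weisz et al. (2021) from planning to bandits. We also give a polynomial-time algorithm for concave rewards with Gaussian noise, a dichotomy for piecewise-polynomial rewards, and a regret bound for deterministic MDPs with noisy rewards.

## 1 Introduction

Our subject is maximizing an unknown reward function from noisy evaluations, using a number of samples that does not depend on the number of actions. When actions are vectors in $\mathbb R^d$ and the reward is linear, or a strictly monotone function of a linear one, $\mathrm{poly}(d)$ samples suffice on any action set (Filippi et al., 2010; Abbasi-Yadkori et al., 2011).

The natural next model is a small ReLU network, and here the evidence has been negative. One ReLU can hide its reward in an exponentially small part of the action set, and its eluder dimension is exponential in $d$ (Dong et al., 2021; Li et al., 2022). The standard analysis of optimism (Russo and Van Roy, 2013) therefore fails for any class containing ReLUs or their negatives. Known positive results restrict the action set, or pay for its size or for a kernel dimension that can be exponential. To our knowledge, no polynomial bound for arbitrary action sets was known even for the minimum of two linear functions. This leads to the question:

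<p align="center"><em>For which piecewise-linear functions $g$ can rewards $g(Wx)$ be optimized over arbitrary action sets with $\mathrm{poly}(d)$ samples?</em></p>

We show that a ledge is the only obstruction. If $g$ has $m$ pieces and no ledge, the average regret of optimistic least squares is below $\delta$ after $\tilde O(d^{m+1}/\delta^{2m})$ rounds. Concave functions have no ledge. The result thus applies to input-concave networks of fixed size (Amos et al., 2017), to sums of a fixed number of budget-additive valuations over any family of sets, and to play against an unobserved opponent who best-responds with one of $m$ actions.

The main idea comes from the analysis of TensorPlan, the planner of Weisz et al. (2021). They express the statement that *some action* satisfies a linear Bellman equation as the vanishing of a product, which is a single linear equation in a tensor space. We apply this to the statement that *some piece* of a hypothesis explains a past reward. When there is no ledge, the product cannot vanish at an action whose reward the hypothesis overestimates. Each overestimate then produces a new direction in a space of dimension $O(d^m)$. Underestimates can be exponentially numerous, but they cost an optimistic learner nothing.

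Two lower bounds complete the picture. A ledge forces $e^{\Omega(d)}$ rounds, and the minimum of $m$ linear functions needs $\Omega(d^m)$ rounds.

Section 2 defines the problem and Section 3 gives the lower bounds. Section 4 states the upper bound (Theorem 4.1) and three extensions (Theorems 4.3–4.5). Related work is in Section 5 and open questions are in Section 6. The appendices contain the proofs.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A constant such as $C_g$ depends only on its subscript. Asymptotic notation treats $g$ and the norm bound $B$ below as fixed.

### 2.1 Piecewise-linear links, ledges

A **link with $m$ pieces** is a function $g:\mathbb R^k\to\mathbb R$ for which there are closed convex polyhedra $Q_1,\dots,Q_m$, with nonempty interiors and union $\mathbb R^k$, such that $g$ equals an affine function $\ell_j(z)=\langle c_j,z\rangle+b_j$ on $Q_j$. Such a function is $L$-Lipschitz with $L=\max\{1,\max_j\|c_j\|\}$. An important example is $\min_m(z)=\min_{j\in[m]}z_j$.

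**Definition 2.1 (Ledge).** The link $g$ has a *ledge* if there are $z_0,z_1\in\mathbb R^k$ and $\tau\in(0,1)$ such that
$$g(z_0+u(z_1-z_0))=g(z_0)\ \text{ for all }u\in[0,\tau],\qquad g(z_1)>g(z_0).$$
Otherwise it is *ledge-free*.

The ReLU has a ledge. Concave links are ledge-free, because a concave function of one variable that is constant on a segment is maximal there. The nonconcave links $|z|$ and $\min(|z_1|,|z_2|)$ are also ledge-free.

### 2.2 The bandit problem

The learner knows $g$, $d$, the number of rounds $T$, and a bound $B\ge1$. The mean reward is $f^\star(x)=g(W^\star x)$ for an unknown $W^\star\in\mathbb R^{k\times d}$ with $\|W^\star\|_F\le B$.

In round $t$ the learner receives a nonempty compact subset $\mathcal X_t$ of the unit ball, which may depend on the past. It picks $x_t\in\mathcal X_t$ and observes $Y_t=f^\star(x_t)+\varepsilon_t$. Given the past and $x_t$, the noise $\varepsilon_t$ is centered and 1-subgaussian.

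The **regret** is $\sum_{t\le T}\Delta_t$, where $\Delta_t=\max_{x\in\mathcal X_t}f^\star(x)-f^\star(x_t)$. We denote the minimax expected regret by $\mathcal R_g(d,B,T)$.

**Definition 2.2 (Tractable link).** The link $g$ is *tractable* if there are $a,c>0$ such that, for each $B\ge1$, we have $\mathcal R_g(d,B,T)=O(d^aT^{1-c})$ uniformly in $d$ and $T$.

**Further notations.** For complex vectors, $\langle a,b\rangle=\sum_ia_ib_i$ involves no conjugation, and $a^*$ is the conjugate transpose. If $b$ is real, then $|\langle a,b\rangle|=|a^*b|$. Tensor products satisfy
$$\langle a_1\otimes\dots\otimes a_m,\ b_1\otimes\dots\otimes b_m\rangle=\prod_j\langle a_j,b_j\rangle.\tag{1}$$
We also use the elliptical potential bound (e.g., Abbasi-Yadkori et al., 2011). Let $a_1,\dots,a_n\in\mathbb C^D$ have norm at most one, let $\lambda>0$, and put $V_t=\lambda I+\sum_{s<t}a_sa_s^*$. Then
$$\prod_{t\le n}(1+a_t^*V_t^{-1}a_t)=\frac{\det V_{n+1}}{\det V_1}\le(1+n/\lambda)^D.\tag{2}$$

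## 3 Exponential sample complexity for links with a ledge

Both bounds in this section hold with a fixed finite action set and standard Gaussian noise.

**Theorem 3.1.** *If $g$ has a ledge, there are $B\ge1$ and $c>0$, depending only on $g$, such that $\mathcal R_g(d,B,T)\ge cT$ whenever $d\ge1/c$ and $T\le e^{cd}$.*

**Theorem 3.2.** *Let $n=\lfloor d/m\rfloor^m\ge4$. Then $\mathcal R_{\min_m}(d,1,T)\ge\min\{T/(2m),\sqrt{nT}/4\}$.*

*Proof sketch.* In each case we build instances in which one action is better than the rest and all other actions look alike. For Theorem 3.1 we adapt the known construction for one ReLU. Among exponentially many almost orthogonal actions, $W^\star$ sends one to the high point $z_1$ and the others to the flat segment. For Theorem 3.2 an action is a string of $m$ letters, and each linear function checks one letter. Appendix A has the details. ∎

## 4 Efficient learning for ledge-free links

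We first explain the argument for $g=\min_m$ without noise, so that the observations are $y_s=f^\star(x_s)$. In round $t$, an optimistic learner picks an action $x_t$ and a matrix with rows $w_1,\dots,w_m$. It maximizes the predicted reward among matrices that fit the past data.

Fitting round $s<t$ implies that $\langle w_j,x_s\rangle=y_s$ for some $j$. By (1),
$$0=\prod_j(\langle w_j,x_s\rangle-y_s)=\Big\langle\bigotimes_j(w_j,-1),\ (x_s,y_s)^{\otimes m}\Big\rangle.$$
If round $t$ has positive regret, optimism gives $\langle w_j,x_t\rangle>y_t$ for *every* $j$, so the same product is nonzero at $s=t$. Hence $(x_t,y_t)^{\otimes m}$ lies outside the span of the earlier tensors. This can happen at most $(d+1)^m$ times.

Two issues remain. The first is noise. TensorPlan estimates its tensors by sampling repeatedly from the same state, whereas our actions may never be offered twice. We handle this by building the tensors from the true mean rewards and using them only in the analysis.

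The second issue is that a nonconcave link need not lie below all of its pieces. A piece may then match the true reward even when the hypothesis overestimates it. For a ledge-free link, this happens only when the reward is outside the range that the piece takes on its own polyhedron. We add the signed distance to that range to each factor as an imaginary part. This removes the unwanted zeros without increasing the degree.

### 4.1 The optimistic algorithm

The algorithm is a standard form of optimistic least squares (Russo and Van Roy, 2013). The new ingredient is its analysis.

> **Algorithm 1.** Given $\zeta\in(0,1]$, set $\gamma=8kd\log(1+2BLT)+12\log(4T/\zeta)$. For $t=1,\dots,T$:
>
> 1. Let $\mathcal L_t(W)=\sum_{s<t}(Y_s-g(Wx_s))^2$, defined for $\|W\|_F\le B$.
> 2. Let $\mathcal C_t=\{W:\mathcal L_t(W)\le\min\mathcal L_t+\gamma\}$.
> 3. Choose $(W_t,x_t)\in\mathcal C_t\times\mathcal X_t$ maximizing $g(W_tx_t)$, and play $x_t$.

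**Theorem 4.1.** *Let $g$ be a ledge-free link with $m$ pieces. With probability at least $1-\zeta$, Algorithm 1 satisfies*
$$\sum_{t\le T}\Delta_t^{2m}\le C_gB^{2m}d^{m+1}\log^2(2BT/\zeta).$$
*With $\zeta=1/T$, its expected regret is at most*
$$C_gB\,d^{\frac{m+1}{2m}}\,T^{1-\frac1{2m}}\log(2BT).$$
*For fixed $d$ and $B$, its expected regret is also at most $T^{1/2+o(1)}$.*

*Proof sketch.* Appendix B.1 shows that $W^\star\in\mathcal C_t$ and that $W_t$ has small squared error on past actions. Appendix B.2 constructs the complex factors. Appendix B.3 multiplies them and applies (2) in the tensor space to bound the total overestimation. Appendix B.4 concludes by optimism. ∎

**Corollary 4.2.**

1. *A link is tractable if and only if it is ledge-free.*
2. *Let $g(z)=\sum_{j\le k}\sigma_j\max(z_j,\alpha z_j)$ with $\sigma_j\in\{\pm1\}$ and $\alpha\in[0,1)$. Then $g$ is tractable if and only if all $\sigma_j=-1$, or $k=1$ and $\alpha>0$.*
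3. *Suppose that $f^\star$ is concave and $B$-Lipschitz on the unit ball, that $|f^\star(0)|\le B$, and that $f^\star$ is computed by a ReLU network with $n$ units and unknown architecture and weights. Then the bounds of Theorem 4.1 are attainable with $m=2^n$ and constants depending only on $n$.*

*Proof.* Part 1 combines Theorems 3.1 and 4.1.

In part 2, the listed links are concave or strictly monotone, and so are ledge-free. The only other link with $k=1$ is the ReLU. If $k\ge2$ and, say, $\sigma_1=1$, then $g(u,1-\sigma_2\alpha u,0,\dots,0)=\sigma_2+(1-\alpha)u_+$ for $u\in[-1,1]$. This is a ledge.

In part 3, $f^\star$ has at most $2^n$ affine pieces that are active on open subsets of the ball. By concavity it is their minimum on the ball. Their slopes have norm at most $B$ and their intercepts are at most $3B$ in absolute value. Run Algorithm 1 with the link $\min_m$, actions $(x,1)/\sqrt2$ and norm bound $\sqrt{20m}\,B$. ∎

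**Remark.** Eluder dimension does not change when all rewards are negated. Since $-z_+$ is tractable and $z_+$ is not, no complexity measure with this symmetry can yield Corollary 4.2.

### 4.2 Polynomial time for concave rewards

Algorithm 1 fits a network to data, which is NP-hard already for two ReLUs (Goel et al., 2021). For concave rewards we can avoid fitting and run the span test directly.

Let $v(x,y)=((x,y)/\sqrt2)^{\otimes m}\in\mathbb R^D$, where $D=(d+1)^m$. The entries of $v(x,y)v(x,y)^\top$ are polynomials in $y$. Define $U(x,Y)$ by replacing each power $y^l$ in this matrix with the Hermite polynomial $\mathrm{He}_l(Y)$. The parameters $\lambda,\kappa$ and the finite grid $\mathcal Y\subset[-1,1]$ below are set in Appendix C.

> **Algorithm 2.** For $t=1,\dots,T$:
>
> 1. Let $G_t=2\lambda I+\sum_{s<t}U(x_s,Y_s)$. If $G_t$ is not positive definite, play any action and end the round.
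> 2. For $x\in\mathcal X_t$, let $u_t(x)$ be the smallest $y\in\mathcal Y$ with $v(x,y)^\top G_t^{-1}v(x,y)\le\kappa$. If there is none, let $u_t(x)=1$.
> 3. Play an action maximizing $u_t$.

**Theorem 4.3.** *Let $f^\star(x)=\min_{j\le m}\langle w_j,x\rangle$ with $\|w_j\|\le1$. Suppose that the action sets are finite and the noise is conditionally standard Gaussian. Then Algorithm 2 has expected regret at most $C_m\sqrt d\,T^{1-\frac1{4m+3}}\log(1+T)$. In round $t$ it uses $\mathrm{poly}((d+1)^m,T,|\mathcal X_t|)$ arithmetic operations.*

### 4.3 Piecewise-polynomial links

Call a continuous $g:\mathbb R^k\to\mathbb R$ *piecewise polynomial* with pieces $P_1,\dots,P_m$ if it agrees with some $P_j$ at every point and with each $P_j$ on some nonempty open set. Let $r\ge1$ bound the degrees of the pieces. When the reward has a linear skip connection, there is again a dichotomy.

**Theorem 4.4.** *Consider the rewards $\langle w,x\rangle+g(Wx)$ with $\|w\|,\|W\|_F\le B$.*

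1. *If $g=\min_jP_j$, the minimax regret is $\tilde O(d^{\frac{r(m+1)}{2m}}T^{1-\frac1{2m}})$ for every $B$.*
2. *Otherwise there are $B$ and $c>0$ such that it is at least $cT$ whenever $d\ge1/c$ and $T\le\exp(cd^{1/r})$.*

Thus concavity alone does not make a problem easy. The differentiable concave rewards $\langle w,x\rangle-\langle w',x\rangle_+^2$ need $e^{\Omega(\sqrt d)}$ rounds. In contrast, a linear function minus any fixed number of ordinary ReLUs needs only $\mathrm{poly}(d)$ rounds.

### 4.4 Deterministic MDPs with noisy rewards

Consider an MDP with horizon $H$, $A$ actions, unknown deterministic transitions and random rewards in $[0,1]$. States include the stage index. The optimal action values are $q^\star(s,a)=\langle\varphi(s,a),\theta^\star\rangle$, where $\|\theta^\star\|\le B$. The features are known, have norm at most one, and vanish after stage $H$.

An adversary picks the initial state of each episode, and the learner has no simulator. The regret of an episode is the optimal value of its initial state minus the sum of the mean rewards along the trajectory played.

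**Theorem 4.5.** *There is an algorithm whose expected regret over $T$ episodes is at most*
$$C_AHB\,d^{\frac{A+1}{2A}}\,T^{1-\frac1{2A}}\log(2BHT).$$

## 5 Related work

**Nonlinear bandits.** Dong et al. (2021) prove an exponential lower bound for one ReLU. They also find local maxima of smooth rewards from noiseless evaluations over a continuous action space. Huang et al. (2021), Rajaraman et al. (2024) and Xu et al. (2024) treat polynomials, ridge functions and positive sums of ReLUs, respectively, on a ball or sphere. Bandit convex optimization (Agarwal et al., 2011) handles all concave rewards on a fixed convex set. Theorem 4.4 shows that this guarantee cannot extend to arbitrary sets.

Among general methods, reductions to regression (Foster and Rakhlin, 2020) pay for the number of actions. Neural tangent kernel bounds (Zhou et al., 2020) pay for an effective dimension. The decision-estimation coefficient (Foster et al., 2021) describes the complexity of general classes through a minimax problem, but does not itself say which links make that problem's value polynomial.

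**Tensorization.** The combination of optimism with a tensorized disjunction is due to Weisz et al. (2021). Outside of decision making, products of linear forms were linearized earlier for subspace clustering (Vidal et al., 2005) and for learning with structured noise (Arora and Ge, 2011). Algorithm 2 also draws on the recovery of a graph from its moment matrix (Marx et al., 2021) and on unbiased estimation of functions of a Gaussian mean (Stefanski, 1989).

**Deterministic MDPs.** Wen and Van Roy (2013) allow arbitrary initial states but need noiseless rewards. Du et al. (2020) allow noise but need a gap. Weisz et al. (2022) allow noise without a gap for constant $A$, using a simulator, and prove an exponential lower bound when $A$ grows. Recent online results assume Bellman completeness (Mhammedi et al., 2026) or linear values for all policies (Ke et al., 2026). For constant $A$, Theorem 4.5 needs none of these further assumptions.

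## 6 Conclusions and discussion

We determined which piecewise-linear links permit sample-efficient bandit optimization on arbitrary action sets: exactly those without a ledge. Whenever a link is tractable, plain optimism suffices.

Three quantitative questions remain open. First, we obtain a polynomial dependence on $d$ and a $T^{1/2+o(1)}$ rate in separate bounds, and we do not know whether $\mathrm{poly}(d)\sqrt T$ is possible. Second, the sample complexity for $\min_m$ lies between $d^m$ and $d^{m+1}$. For shallow concave networks, the exponent may be much smaller than the number of pieces. Third, our polynomial-time algorithm covers only concave rewards with Gaussian noise.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, D. P. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
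- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- S. Arora, R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
- D. J. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
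- S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
- Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration. arXiv:2603.00716, 2026.
- G. Li, P. Kamath, D. J. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.
- S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. Constr. Approx., 2021.
- Z. Mhammedi, A. Rakhlin, N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Ann. Statist., 2024.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
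- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods, 1989.
- R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. IEEE TPAMI, 2005.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.
- G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
- Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.
- K. Xu, H. Bastani, S. Goel, O. Bastani. Stochastic bandits with ReLU neural networks. ICML, 2024.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

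## Appendix A. Proofs of Theorems 3.1 and 3.2

The following argument is standard (Auer et al., 2002).

**Lemma A.1.** *Consider $n\ge4$ actions with standard Gaussian noise. In instance $i\in[n]$, action $i$ has mean $y+\Delta$, where $\Delta>0$, and all others have mean $y$. If $\Delta^2T\le n/4$, every algorithm has expected regret at least $\Delta T/2$ in some instance.*

*Proof.* Let $N_i$ count the plays of action $i$, and let instance $0$ have all means equal to $y$. The KL divergence from instance $0$ to instance $i$ is $\Delta^2\mathbb E_0[N_i]/2$. Pinsker's inequality gives
$$\mathbb E_i[N_i]\le\mathbb E_0[N_i]+\tfrac12T\Delta\sqrt{\mathbb E_0[N_i]}.$$
By Jensen's inequality, the average of the right side over $i$ is at most $T/n+\frac12T\Delta\sqrt{T/n}\le T/2$. The regret in instance $i$ is $\Delta(T-\mathbb E_i[N_i])$. ∎

**Almost orthogonal vectors.** For $\tau\in(0,1)$, there are $n=\lfloor e^{\tau^2d'/16}\rfloor$ unit vectors $v_1,\dots,v_n\in\mathbb R^{d'}$ with $|\langle v_i,v_l\rangle|\le\tau/2$ for all $i\ne l$. To see this, draw them uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality each pair fails with probability at most $2e^{-\tau^2d'/8}$, and a union bound applies. Define
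$$u_{il}=\tau/2+(1-\tau/2)\langle v_i,v_l\rangle.\tag{3}$$
Then $u_{ii}=1$, and $u_{il}\in[0,\tau]$ for $l\ne i$.

**Proof of Theorem 3.1.** Take $z_0,z_1,\tau$ from Definition 2.1 and let $d'=d-1$. The actions are $x_l=(v_l,1)/\sqrt2$. Instance $i$ uses the matrix
$$W_i=\sqrt2\,\Big[(1-\tfrac\tau2)(z_1-z_0)v_i^\top\ \Big|\ z_0+\tfrac\tau2(z_1-z_0)\Big].$$
Its Frobenius norm is at most $B=1+\sqrt2(\|z_0\|+\|z_1-z_0\|)$, and $W_ix_l=z_0+u_{il}(z_1-z_0)$. Hence action $i$ has mean $g(z_1)$ and every other action has mean $g(z_0)$.

Put $\Delta=g(z_1)-g(z_0)$. For a small enough $c\le\Delta/2$, the conditions $d\ge1/c$ and $T\le e^{cd}$ imply $n\ge4$ and $\Delta^2T\le n/4$. Lemma A.1 finishes the proof. ∎

**Proof of Theorem 3.2.** Let $N=\lfloor d/m\rfloor$, and choose orthonormal vectors $e_{j,l}\in\mathbb R^d$ for $j\in[m]$ and $l\in[N]$. The actions are $x_s=m^{-1/2}\sum_je_{j,s_j}$ for $s\in[N]^m$.

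Put $\Delta=\min\{1/m,\frac12\sqrt{n/T}\}$. In instance $s^\star$, row $j$ of $W^\star$ is $\sqrt m\,\Delta\,e_{j,s^\star_j}$. Then $\|W^\star\|_F=m\Delta\le1$. The reward of $x_s$ is $\Delta$ if $s=s^\star$ and zero otherwise. Apply Lemma A.1. ∎

## Appendix B. Proof of Theorem 4.1

We use a slightly more general model, which is needed again in Appendix E. Each input $x$ comes with a known matrix $\Psi(x)\in\mathbb R^{k\times p}$ with $\|\Psi(x)\|\le1$. The hypotheses are $f_\theta(x)=g(\Psi(x)\theta)$ for $\theta$ in the ball $\Theta\subset\mathbb R^p$ of radius $B$. In the bandit problem, $p=kd$, $\theta$ lists the entries of $W$, and $\Psi(x)\theta=Wx$.

### B.1 Concentration bounds

**Lemma B.1.** *Let $Y_s=f_{\theta^\star}(x_s)+\varepsilon_s$ for $s\le N$, with $\theta^\star\in\Theta$ and noise as in Section 2.2. Put*
$$\gamma=8p\log(1+2BLN)+12\log(4N/\zeta).$$
*Let $\mathcal C_t$ consist of the $\theta\in\Theta$ whose squared loss $\mathcal L_t(\theta)$ on the first $t-1$ observations is within $\gamma$ of the minimum over $\Theta$. With probability at least $1-\zeta$, the following holds for all $t\le N$: $\theta^\star\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies*
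$$\sum_{s<t}(f_\theta(x_s)-f_{\theta^\star}(x_s))^2\le4\gamma.$$

*Proof.* Write $e(\theta)=(f_\theta(x_s)-f_{\theta^\star}(x_s))_{s<t}$ and $\varepsilon=(\varepsilon_s)_{s<t}$. Let $\mathcal N$ be a $1/(LN)$-net of $\Theta$ with $|\mathcal N|\le(1+2BLN)^p$.

For fixed $\theta'$, the process $\exp(\frac14\langle\varepsilon,e(\theta')\rangle-\frac1{32}\|e(\theta')\|^2)$ is a supermartingale in $t$. By Ville's inequality and a union bound, with probability at least $1-\zeta/2$,
$$2\langle\varepsilon,e(\theta')\rangle\le\tfrac14\|e(\theta')\|^2+8\log(2|\mathcal N|/\zeta)\quad\text{for all }t\text{ and all }\theta'\in\mathcal N.$$
With probability at least $1-\zeta/2$ we also have $\max_s|\varepsilon_s|\le\sqrt{2\log(4N/\zeta)}$. Assume both events.

Given $\theta$, let $\theta'$ be its nearest net point. The entries of $e(\theta)-e(\theta')$ are at most $1/N$ in absolute value. Hence $\|e(\theta')\|^2\le2\|e(\theta)\|^2+2$, and
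$$2\langle\varepsilon,e(\theta)\rangle\le\tfrac12\|e(\theta)\|^2+\tfrac12+8\log(2|\mathcal N|/\zeta)+2\max_s|\varepsilon_s|\le\tfrac12\|e(\theta)\|^2+\gamma.$$
It follows that
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)=\|e(\theta)\|^2-2\langle\varepsilon,e(\theta)\rangle\ge\tfrac12\|e(\theta)\|^2-\gamma.$$
Taking $\theta$ to be a minimizer shows that $\theta^\star\in\mathcal C_t$. For $\theta\in\mathcal C_t$ the left side is at most $\gamma$, so $\|e(\theta)\|^2\le4\gamma$. ∎

### B.2 Geometry of ledge-free links

Let $I_j=\ell_j(Q_j)$, which is a closed interval, possibly unbounded or a single point. Let $\pi_j(y)$ be the point of $I_j$ nearest to $y$. With $\mathrm i$ the imaginary unit, define
$$h_j(z,y)=\ell_j(z)-\pi_j(y)+\mathrm i\,(y-\pi_j(y)).$$
For fixed $y$, this is an affine function of $z$.

**Lemma B.2.** *If $g$ is ledge-free, there is $K\ge1$, depending only on $g$, such that for all $z\in\mathbb R^k$ and $y\in\mathbb R$,*
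$$\frac{(g(z)-y)_+}{K}\ \le\ \min_{j\in[m]}|h_j(z,y)|\ \le\ |g(z)-y|.$$

*Proof.* For the upper bound, choose $j$ with $z\in Q_j$. Then $\ell_j(z)=g(z)\in I_j$, so $\pi_j(y)$ lies between $y$ and $g(z)$. Therefore
$$|h_j(z,y)|\le|g(z)-\pi_j(y)|+|\pi_j(y)-y|=|g(z)-y|.$$

For the lower bound, let $K_0$ be the maximum of $1$ and the numbers $L/\|c_j\|$ with $c_j\ne0$. We claim that
$$g(z)\le u+K_0|\ell_j(z)-u|\qquad\text{for all }j\in[m],\ u\in I_j,\ z\in\mathbb R^k.\tag{4}$$

Suppose first that $\ell_j(z_0)=u$ for some interior point $z_0$ of $Q_j$. Let $z'$ be any point with $\ell_j(z')=u$. An initial part of the segment from $z_0$ to $z'$ lies in $Q_j$, and $g$ equals $u$ there. Since $g$ has no ledge, $g(z')\le u$.

If $c_j=0$, we may take $z'=z$, which proves (4). Otherwise, take $z'$ to be the orthogonal projection of $z$ onto $\{\ell_j=u\}$. Then $\|z-z'\|=|\ell_j(z)-u|/\|c_j\|$, and (4) follows because $g$ is $L$-Lipschitz.

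The interior of $Q_j$ is dense in $Q_j$, so the values $u$ just treated are dense in $I_j$. By continuity in $u$, (4) holds on all of $I_j$.

Now apply (4) with $u=\pi_j(y)$ and use the Cauchy–Schwarz inequality. For every $j$,
$$g(z)-y\le|y-\pi_j(y)|+K_0|\ell_j(z)-\pi_j(y)|\le\sqrt{1+K_0^2}\ |h_j(z,y)|.$$
Take $K=\sqrt{1+K_0^2}$. ∎

### B.3 Bounding the overestimates

**Lemma B.3.** *Let $g$ be ledge-free. Take any inputs $x_1,\dots,x_T$ and any $\theta^\star,\theta_1,\dots,\theta_T\in\Theta$. Put $e_{s,t}=f_{\theta_t}(x_s)-f_{\theta^\star}(x_s)$. Suppose that $\sum_{s<t}e_{s,t}^2\le\beta$ for every $t$, where $\beta\ge1$. Then:*

*(a) $\sum_t(e_{t,t})_+^{2m}\le C_gB^{2m}\beta\,(p+1)^m\log(1+T)$.*

*(b) For every $\eta>0$, we have $\sum_t(e_{t,t})_+\le C_{g,p,B,\eta}\,\beta\,T^{1/2+\eta}$.*

*Proof.* Let $y_s=f_{\theta^\star}(x_s)$. Then $|y_s|\le|g(0)|+LB$. Since each $\pi_j$ is 1-Lipschitz, $|h_j(0,y_s)|\le C_gB$. We can therefore choose $M\ge1$, equal to $B$ times a constant depending on $g$, so that the vectors
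$$\xi_{s,j}=\frac{\sqrt2}{M}\big(B\,\Psi(x_s)^\top c_j,\ h_j(0,y_s)\big)\in\mathbb C^{p+1},\qquad\bar\theta_t=\frac{(\theta_t/B,\ 1)}{\sqrt2}\in\mathbb R^{p+1}$$
all have norm at most one. They satisfy $\langle\xi_{s,j},\bar\theta_t\rangle=h_j(\Psi(x_s)\theta_t,y_s)/M$. Lemma B.2 gives
$$\frac{(e_{s,t})_+}{KM}\le\min_j|\langle\xi_{s,j},\bar\theta_t\rangle|\le|e_{s,t}|.\tag{5}$$

*Part (a).* Let $X_s=\bigotimes_j\xi_{s,j}$ and $Z_t=\bar\theta_t^{\otimes m}$. These have norm at most one and dimension $D=(p+1)^m$. By (1), $\langle X_s,Z_t\rangle$ is the product of the $m$ inner products in (5). Each has modulus at most one, so
$$|\langle X_s,Z_t\rangle|\le|e_{s,t}|,\qquad|\langle X_t,Z_t\rangle|\ge\Big(\frac{(e_{t,t})_+}{KM}\Big)^m.$$
Let $V_t=I+\sum_{s<t}X_sX_s^*$. Since $Z_t$ is real, the first inequality gives $Z_t^*V_tZ_t\le1+\beta\le2\beta$. The second inequality and Cauchy–Schwarz then give
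$$\Big(\frac{(e_{t,t})_+}{KM}\Big)^{2m}\le2\beta\,X_t^*V_t^{-1}X_t.$$
Each $X_t^*V_t^{-1}X_t$ lies in $[0,1]$, where $u\le2\log(1+u)$. By (2), their sum is at most $2D\log(1+T)$. This proves (a).

*Part (b).* Fix an integer $q$ with $\eta q>(1+\eta)(p+1)$. For $\delta>0$, put $\rho=\delta^{1+\eta}$ and $S_\delta=\{t:e_{t,t}>\delta\}$.

Each $t$ has at most $\beta/\rho^2$ indices $s<t$ with $|e_{s,t}|>\rho$. Processing $S_\delta$ greedily in increasing order, we can split it into at most $1+\beta/\rho^2$ classes such that $|e_{s,t}|\le\rho$ whenever $s<t$ are in the same class. By (5), each such pair can be colored with an index $j$ for which $|\langle\xi_{s,j},\bar\theta_t\rangle|\le\rho$.

Suppose that some class contains $t_1<\dots<t_q$ whose pairs all have color $j$. Put $a_l=\xi_{t_l,j}$ and $V_l=\rho^2I+\sum_{l'<l}a_{l'}a_{l'}^*$. Then $\bar\theta_{t_l}^*V_l\bar\theta_{t_l}\le q\rho^2$, while $|\langle a_l,\bar\theta_{t_l}\rangle|\ge\delta/(KM)$ by (5). Cauchy–Schwarz gives $a_l^*V_l^{-1}a_l\ge\delta^{-2\eta}/(qK^2M^2)$, so (2) yields
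$$\Big(\frac{\delta^{-2\eta}}{qK^2M^2}\Big)^q\le(1+q\delta^{-2-2\eta})^{p+1}.$$
By the choice of $q$, this is false for all $\delta\le\delta_0$, where $\delta_0\in(0,1]$ depends only on $g,p,B,\eta$.

For such $\delta$, Ramsey's theorem bounds the size of each class by a function of $m$ and $q$. Thus $|S_\delta|\le C\beta\delta^{-2-2\eta}$. After enlarging $C$, this holds for all $\delta>0$, because $S_\delta$ shrinks as $\delta$ grows and is empty for $\delta\ge2LB$. Finally,
$$\sum_t(e_{t,t})_+=\int_0^\infty|S_\delta|\,d\delta\le\sqrt T+C\beta\int_{T^{-1/2}}^\infty\delta^{-2-2\eta}\,d\delta\le\sqrt T+C\beta T^{1/2+\eta}.\qquad∎$$

### B.4 Final bound

Assume the event of Lemma B.1 with $N=T$. Since $\theta^\star\in\mathcal C_t$, the optimistic choice gives $f_{\theta_t}(x_t)\ge\max_{x\in\mathcal X_t}f^\star(x)$. Hence $0\le\Delta_t\le e_{t,t}$.

Lemma B.3 applies with $p=kd$ and $\beta=4\gamma\le C_gd\log(2BT/\zeta)$. Part (a) is then the first claim of Theorem 4.1. The second claim follows from Hölder's inequality,
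$$\sum_t\Delta_t\le T^{1-\frac1{2m}}\Big(\sum_t\Delta_t^{2m}\Big)^{\frac1{2m}},$$
and the third follows from part (b). In the last two claims $\zeta=1/T$, so the failure event adds at most $2LB$ to the expected regret. ∎

## Appendix C. Proof of Theorem 4.3

Let $\nu,\nu'$ be independent standard Gaussians. Choose $c\ge1$, depending only on $m$, with
$$c^2\ge\sup_{|y|\le1}\mathbb E\big[(1+(y+\nu)^2+\nu'^2)^{2m}\big].$$
Set
$$\delta=\min\{1,(D^2/T)^{\frac1{4m+3}}\},\qquad\lambda=c\sqrt{T/\delta},\qquad\kappa=\delta^{2m}/\lambda.$$
Let $\mathcal Y$ be an evenly spaced grid that comes within $\delta^m/(2m)$ of every point of $[-1,1]$. It needs $O(mT^{1/4})$ points, which gives the running time. If $\delta=1$, then $T\le D^2$ and the regret bound is trivial. So assume $\delta<1$.

**Concentration.** Let $y_t=f^\star(x_t)\in[-1,1]$, $v_t=v(x_t,y_t)$ and $\Sigma_t=\sum_{s<t}v_sv_s^\top$. Since $\mathrm{He}_l(Y)=\mathbb E_{\nu'}(Y+\mathrm i\nu')^l$,
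$$U(x,Y)=\mathbb E_{\nu'}\big[v(x,Y+\mathrm i\nu')\,v(x,Y+\mathrm i\nu')^\top\big].$$
By rotation invariance, $\mathbb E(\nu+\mathrm i\nu')^l=0$ for $l\ge1$. Thus, given the past and $x_t$, the matrix $U(x_t,Y_t)$ has mean $v_tv_t^\top$. By Jensen's inequality, its expected squared Frobenius norm is at most $c^2$.

Hence $E_t=\sum_{s<t}U(x_s,Y_s)-\Sigma_t$ is a martingale with $\mathbb E\|E_T\|_F^2\le c^2T$. By Doob's inequality, $\max_{t\le T}\|E_t\|_F\le\lambda$ with probability at least $1-\delta$. Assume this event. Then
$$\Sigma_t+\lambda I\preceq G_t\preceq\Sigma_t+3\lambda I.\tag{6}$$

**Optimism.** Let $\omega=\bigotimes_j((w_j,-1)/\sqrt2)$. Then $\|\omega\|\le1$, and
$$\langle\omega,v(x,y)\rangle=2^{-m}\prod_j(\langle w_j,x\rangle-y).$$
This vanishes at $y=f^\star(x)$. So $\Sigma_t\omega=0$, and $\omega^\top G_t\omega\le3\lambda$ by (6).

If $y$ passes the test in step 2, Cauchy–Schwarz gives $\langle\omega,v(x,y)\rangle^2\le3\lambda\kappa=3\delta^{2m}$. If also $y<f^\star(x)$, every factor in the product is at least $f^\star(x)-y$, so $f^\star(x)-y\le4\delta$. The default index $1$ is at least $f^\star(x)$. Therefore $u_t(x)\ge f^\star(x)-4\delta$ for all $x$.

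**Progress.** Call round $t$ *novel* if $v_t^\top(\Sigma_t+\lambda I)^{-1}v_t>\kappa/4$. Since $\kappa\le1\le\lambda$, inequality (2) bounds the number of novel rounds by $8D\log(1+T)/\kappa$.

In any other round, let $y\in\mathcal Y$ be nearest to $y_t$. Then $\|v(x_t,y)-v_t\|\le m|y-y_t|\le\delta^m/2$. By (6) and the triangle inequality,
$$\sqrt{v(x_t,y)^\top G_t^{-1}v(x_t,y)}\le\frac{\sqrt\kappa}2+\frac{\delta^m}{2\sqrt\lambda}=\sqrt\kappa.$$
So $y$ passes the test, and $u_t(x_t)\le y_t+\delta$. Together with optimism, this gives $\Delta_t\le5\delta$.

**Final bound.** Always $\Delta_t\le2$. Including the failure event, the expected regret is at most
$$7\delta T+16cD\sqrt T\,\delta^{-2m-1/2}\log(1+T)=\delta T\,\big(7+16c\log(1+T)\big).$$
The claim follows because $D^{2/(4m+3)}\le\sqrt{d+1}$. ∎

## Appendix D. Proof of Theorem 4.4

Let $\chi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes r})/\sqrt{r+1}$. It maps the unit ball of $\mathbb R^d$ into a unit ball of dimension at most $(d+1)^r$.

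*Part 1.* By (1), each function $\langle w,x\rangle+P_j(Wx)$ is linear in $\chi(x)$, with a coefficient vector of norm at most $C_gB^r$. The reward is the minimum of these $m$ functions. Apply Theorem 4.1 with the link $\min_m$ and the action sets $\chi(\mathcal X_t)$.

*Part 2.* We always have $g\ge\min_jP_j$. So there are $j$ and $z_1$ with $\Delta=g(z_1)-P_j(z_1)>0$. Take $z_0$ in an open set on which $g=P_j$, and write $z(u)=z_0+u(z_1-z_0)$. For some $\tau\in(0,1)$, we have $g(z(u))=P_j(z(u))$ for all $u\in[0,\tau]$.

Take the vectors $v_l$ of Appendix A in dimension $d'=\lfloor d^{1/r}\rfloor-1$. Use the actions $x_l=\chi(v_l)$, padded with zeros.

With $u_{il}$ as in (3), both $z(u_{il})$ and $P_j(z(u_{il}))$ are polynomials of degree at most $r$ in $\langle v_i,v_l\rangle$. Their coefficients depend only on $g$. By (1), there are therefore $W_i$ and $w_i$, with norms bounded in terms of $g$, such that
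$$W_ix_l=z(u_{il}),\qquad\langle w_i,x_l\rangle=-P_j(z(u_{il}))\qquad\text{for all }l.$$
In instance $i$, action $i$ has reward $\Delta$ and all other actions have reward zero. Lemma A.1 with $n=\lfloor e^{\tau^2d'/16}\rfloor$ proves the claim for small enough $c$. ∎

## Appendix E. Proof of Theorem 4.5

Let $v_\theta(s)=\max_a\langle\varphi(s,a),\theta\rangle$. For a transition $x=(s,a,s')$, define
$$f_\theta(x)=\langle\varphi(s,a),\theta\rangle-v_\theta(s')=\min_{a'\in[A]}\langle\varphi(s,a)-\varphi(s',a'),\theta\rangle.$$
Transitions are deterministic, so the Bellman equation says that $f_{\theta^\star}(x)$ is the mean reward at $(s,a)$. For the same reason, $x$ is determined before the reward noise is drawn.

Divide the feature differences by $2\sqrt A$ and multiply $\theta$ by $2\sqrt A$. This gives the model of Appendix B with $g=\min_A$, $p=d$ and norm bound $2\sqrt AB$.

At the start of episode $t$, form the set of Lemma B.1 from all earlier transitions, with $N=HT$ and $\zeta=1/T$. Choose $\theta_t$ in this set to maximize $v_\theta(s_{t,1})$, where $s_{t,1}$ is the initial state. Act greedily for $\theta_t$ throughout the episode, and let $x_{t,1},\dots,x_{t,H}$ be the resulting transitions.

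The actions are greedy, so $\sum_hf_{\theta_t}(x_{t,h})$ telescopes to $v_{\theta_t}(s_{t,1})$. On the event of Lemma B.1, this is at least the optimal value $v_{\theta^\star}(s_{t,1})$. The regret of the episode is therefore at most
$$\sum_h(f_{\theta_t}-f_{\theta^\star})(x_{t,h})\le H\,(f_{\theta_t}-f_{\theta^\star})(x_t),$$
where $x_t$ is a transition of the episode with the largest summand.

The inputs $x_1,\dots,x_{t-1}$ are among the transitions used to choose $\theta_t$. Hence Lemma B.3(a) applies to $(x_t,\theta_t)_{t\le T}$ with $\beta=4\gamma\le C_Ad\log(2BHT)$. Hölder's inequality gives the stated bound, and the failure event adds at most $H$. ∎
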